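# Short Arithmetic Certificates for Semidefinite Programs Whose Large Blocks Involve Boundedly Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact feasibility problem for linear matrix inequalities that consist of any number of blocks of order two, and of blocks of arbitrary order that together involve at most $k$ of the variables. The large blocks may be replaced by any closed convex semialgebraic constraint on $k$ variables. For every fixed $k$, and without any regularity assumption, we prove that the problem lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$. Here PosSLP asks for the sign of an integer given by an arithmetic circuit. For this class, the result answers a question of Tarasov and Vyalyi. For a feasible system of the class, the maximal ranks of the blocks can be certified in the same way. A solution attaining these ranks is approximated within $2^{-2^t}$ by a circuit of size polynomial in $t$ and the input length.

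The main tool is a construction of short circuits for centers of $P_*(\kappa)$ complementarity problems with the same structure. The large blocks cannot be avoided by approximation: one block of order three needs $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ blocks of order two at accuracy $\epsilon$. The question for unrestricted semidefinite programs remains open.

**Key words:** semidefinite feasibility, $P_*(\kappa)$ complementarity problems, central path, maximally complementary solution, arithmetic circuits, PosSLP.

**AMS Subject Classification:** 90C22, 90C33, 90C60.

## 1 Introduction

The subject of this paper is the system

$$(P)\qquad A_i(x)\succeq0\quad(i=1,\dots,n),\qquad (x_1,\dots,x_k)\in C,$$

in the unknown $x\in\mathbb R^m$. Each $A_i$ is an affine map with rational coefficients into the symmetric $2\times2$ matrices. The set $C\subseteq\mathbb R^k$ is closed and convex, and is given by a quantifier-free formula in densely encoded integer polynomials. We denote the input length by $L$. **The number $k$ is fixed throughout**, while $m$, $n$ and the description of $C$ are unrestricted.

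Blocks of order two express linear equations, linear inequalities and second-order cone constraints of any dimension. Indeed, $\|u\|\le u_0$ holds if and only if there are numbers $s_j$ with $\sum_js_j\le u_0$ and $\left(\begin{smallmatrix}u_0&u_j\\u_j&s_j\end{smallmatrix}\right)\succeq0$. The set $C$ can express matrix inequalities of any order in $k$ variables, through the signs of the coefficients of their characteristic polynomials. In particular, $(P)$ covers all linear matrix inequalities whose blocks of order greater than two have bounded total order.

For Linear Complementarity Problems with $P_*(\kappa)$ matrices [8], Illés, Peng, Roos and Terlaky [7] showed how a well-centered point with a small gap reveals the optimal partition. Gaussian elimination then rounds it to a maximally complementary solution. Identification of the partition was later studied for second-order cone and semidefinite optimization [18, 12]. There the gap may have to be doubly exponentially small, and the solutions may have exponentially many digits. It is therefore unclear what a short certificate of feasibility should look like.

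Ramana [15] proved that semidefinite infeasibility reduces to semidefinite feasibility. Porkolab and Khachiyan [14] solved the problem in polynomial time when the total number of variables, or the total order, is fixed. Tarasov and Vyalyi [17] showed that it is at least as hard as comparing numbers given by arithmetic circuits, a problem equivalent to PosSLP [1]. They asked whether it lies in NP with an oracle for such comparisons. Pataki and Touzov [13] studied the related question of representing large solutions in polynomial space. Recently Meiburg [11] placed the existential theory of the reals, and hence semidefinite feasibility, in the counting hierarchy. He obtained $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$ for special pencils whose feasibility problem becomes a linear program over algebraic numbers.

We have two aims. The first is to construct short circuits for points of the central path. For $P_*(\kappa)$ problems with the structure of $(P)$, their size is polynomial in the size of the problem, in $\log(2+\kappa)$, and in the *double* logarithm of the magnitude of the point (Theorem 4.1). The second is to round such a point to an exact certificate. This gives a positive answer to the question of Tarasov and Vyalyi for $(P)$ (Theorem 5.1), and short descriptions of solutions (Theorems 5.2 and 5.3). We prove that the circuits exist and can be checked. We do not give an efficient method for finding them.

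The main difficulty is the interaction of $C$ with the other constraints. Fawzi [4] proved that the cone of positive semidefinite $3\times3$ matrices has no second-order cone representation. We show that even an approximation, at the accuracy needed here, requires exponentially many cones (Theorem 6.1). Nor can the blocks of order two be eliminated exactly, since their projection to $\mathbb R^k$ may have exponential degree. We replace them instead by a rational model of polynomial degree, and solve this model together with the *exact* constraint $C$. The $P_*(\kappa)$ inequality shows that every solution of the model squares the current error, however degenerate $C$ may be.

Some ingredients have well-known ancestors. Holding degenerate multipliers in place is the idea of stabilized SQP [20]. Our count of phases resembles the count of crossover events by Vavasis and Ye [19]. Rational parametrization by few variables is used in [6].

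Section 2 contains preliminaries. Section 3 introduces local coordinates and proves two error bounds. Approximate centers are constructed in Section 4 and rounded in Section 5. Section 6 contains the lower bound, and Section 7 some remarks.

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $\langle X,S\rangle=\operatorname{tr}XS$, and $\log=\log_2$. The degrees of all polynomial bounds may depend on $k$.

## 2 Preliminaries

### 2.1 Circuits and quantifier elimination

A *circuit* is a sequence of operations $+,-,\times,\div$ on given real inputs and the constant $1$, without division by zero. Its *size* is the number of operations. An integer with $b$ bits costs $O(b)$ operations, and the power $2^a$, $a\in\mathbb Z$, costs $O(\log(2+|a|))$. A circuit of size $s$ without inputs computes rationals of absolute value at most $2^{2^{O(s)}}$.

PosSLP asks whether a circuit without inputs or divisions computes a positive integer. With an oracle for PosSLP, polynomially many arithmetic operations and comparisons on circuit values can be simulated in polynomial time [1].

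Our circuits may depend on the instance, which has two consequences.

* The run of an algorithm that uses arithmetic operations and comparisons is a circuit.
* We may *guess digits*. Suppose that $\vartheta\in\mathbb R^n$ has been computed, $\|\theta-\vartheta\|\le R$ and $0<R'\le R$. Adding an integer vector times a power of two gives $\vartheta'$ with $\|\theta-\vartheta'\|\le R'$. This costs $O(n\log(2nR/R'))$ operations, plus the power of two.

We need the following results on first-order formulas over $\mathbb R$.

**Lemma 2.1** ([2, Chapter 14], [16]) *Fix the number of variables, free and bound. Consider a formula with real coefficients in which the number of polynomials, their degrees and the length of the Boolean part are at most $\sigma$.*

*(a) The quantifiers can be eliminated, and a sentence can be decided, with $\sigma^{O(1)}$ arithmetic operations and comparisons. For integer coefficients this takes polynomial time.*

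*(b) If the formula has a solution of norm at most $R$, and $0<\epsilon<R$, then a point within distance $\epsilon$ of a solution can be computed with $\sigma^{O(1)}\log\log(3+R/\epsilon)$ arithmetic operations and comparisons.*

Part (b) is Renegar's theorem [16]. Note that its bound does not depend on the coefficients.

**Lemma 2.2** *There is a polynomial $p$ with the following property. Consider a formula with one free variable and at most three blocks of quantifiers. Suppose it has at most $\sigma$ variables and $\sigma$ polynomials, of degree at most $\sigma$ and with integer coefficients of at most $2^\sigma$ bits. Then every nonzero boundary point of the set it defines has absolute value between $2^{-2^{p(\sigma)}}$ and $2^{2^{p(\sigma)}}$.*

**Proof:** By [2, Theorem 14.16], such a point is a root of a nonzero integer polynomial whose coefficients have $2^{\sigma^{O(1)}}$ bits. Apply Cauchy's bound. □

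### 2.2 A complementarity problem

Let $z=(X_i,S_i)_{i=1}^n$ consist of $n$ pairs of symmetric $2\times2$ matrices, and let $g=(y,v)\in\mathbb R^k\times\mathbb R^k$. Put $\pi_i(z)=\langle X_i,S_i\rangle$. We call a finite list of numbers $\pi_i$ *admissible* if

$$(1+4\kappa)\sum_{\pi_i>0}\pi_i+\sum_{\pi_i<0}\pi_i\ge0 .$$

We call $z$ admissible if $\pi_1(z),\dots,\pi_n(z)$ is admissible.

Let $\mathcal A$ be an affine space of pairs $(z,g)$, and let $G\subseteq\mathbb R^{2k}$ be semialgebraic. We assume the following, for some $\kappa\ge0$.

* **(A1)** If $(z,y,v)$ is a difference of two points of $\mathcal A$, then the list $y^Tv,\pi_1(z),\dots,\pi_n(z)$ is admissible.
* **(A2)** $(y-y')^T(v-v')\le0$ for all $(y,v),(y',v')\in G$.

Condition (A1) is the blockwise $P_*(\kappa)$ property of [9]. For $\mu>0$, a *$\mu$-center* is a point $(z^*,g^*)$ with

$$(z^*,g^*)\in\mathcal A,\qquad g^*\in G,\qquad X_i^*\succ0,\quad X_i^*S_i^*=\mu I\quad(i=1,\dots,n).$$

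Deleting a nonpositive number from an admissible list leaves it admissible. Hence

$$z-z'\ \text{is admissible whenever }(z,g),(z',g')\in\mathcal A\ \text{ and either } g,g'\in G\ \text{ or }g=g'. \tag{1}$$

This is the only consequence of (A1) and (A2) that we use.

We give a pair $(X,S)$ the coordinates $a,b\in\mathbb R^3$ defined by

$$X=\begin{pmatrix}a_0&a_1\\a_1&a_2\end{pmatrix},\qquad S=\begin{pmatrix}b_2&-b_1\\-b_1&b_0\end{pmatrix},\qquad\text{so that}\quad\langle X,S\rangle=a_0b_2-2a_1b_1+a_2b_0 .$$

Thus $z=(z_0,z_1,z_2)$, where $z_j\in\mathbb R^{2n}$ collects the coordinates with subscript $j$. Norms of $z$ refer to these coordinates.

**Lemma 2.3** *If $z=z'+f$ is admissible and $\pi_i(z')\le0$ for all $i$, then*

$$\sum_i|\pi_i(z')|\le(2+4\kappa)\left(2\|z'\|\|f\|+\|f\|^2\right).$$

**Proof:** Put $e=\sum_i|\pi_i(z)-\pi_i(z')|$. Since $|\langle X,S\rangle|\le2\|a\|\|b\|$, we have $e\le2\|z'\|\|f\|+\|f\|^2$. The positive numbers $\pi_i(z)$ sum to at most $e$. The absolute values of the negative ones sum to at least $\sum_i|\pi_i(z')|-e$. Admissibility gives the claim. □

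## 3 Local coordinates and two error bounds

In this section and the next, $(z^*,g^*)$ is a $\mu$-center. We assume that all entries of the matrices $X_i^*$ and $(X_i^*)^{-1}$ have absolute value at most $2^{2^t}$, where $t\ge1$. The symbols $K_1,K_2,\dots$ denote positive integers that depend only on $n$ and $\kappa$ and are bounded by polynomials in $n(1+\kappa)$.

### 3.1 Directions, magnitudes and charts

For $\theta\in\mathbb R$ define

$$U_\theta(u_0,u_1,u_2)=(u_0,\ u_1+\theta u_0,\ u_2+2\theta u_1+\theta^2u_0).$$

With $V=\left(\begin{smallmatrix}1&0\\\theta&1\end{smallmatrix}\right)$, this is the coordinate form of both $X\mapsto VXV^T$ and $S\mapsto V^{-T}SV^{-1}$. Hence it preserves $\langle X,S\rangle$. For $\theta\in\mathbb R^n$ we let $U_\theta$ act on the $i$-th pair by $U_{\theta_i}$. Then $U_\theta U_{\theta'}=U_{\theta+\theta'}$, and $\|U_\theta\|\le3$ if $\|\theta\|_\infty\le1$.

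Let $D_i$ be diagonal matrices whose diagonal entries are powers of two. The substitution

$$X_i\mapsto D_iX_iD_i,\qquad S_i\mapsto\mu^{-1}D_i^{-1}S_iD_i^{-1}$$

preserves (1). Choose $D_i$ so that both Cholesky pivots $d_i,d_i'$ of the new $X_i^*$ lie in $[\frac12,2]$. The original pivots lie in $[2^{-2^t},2^{2^t}]$, so the $D_i$ cost $O(nt)$ operations. After this substitution

$$X_i^*=U_{\theta_i^*}(d_i,0,d_i'),\qquad S_i^*=U_{\theta_i^*}(1/d_i',0,1/d_i),\qquad|\theta_i^*|\le2^{2^{t+2}}.$$

In other words,

$$z^*=U_{\theta^*}(w^*,0,w'),\qquad w^*,w'\in[\tfrac12,2]^{2n}. \tag{2}$$

The *magnitudes* $w^*,w'$ can be guessed to moderate accuracy. Our task is to compute the *directions* $\theta^*$ to moderate absolute accuracy, and this may require exponentially many digits.

A *chart* is a pair $(\vartheta,r)$ with $\vartheta\in\mathbb R^n$ and $r\ge1$. It defines the linear map $T_{\vartheta,r}$ that applies $U_{-\vartheta}$ and then divides $z_1$ by $r$ and $z_2$ by $r^2$. This map multiplies every $\pi_i$ by $r^{-2}$, so it preserves admissibility. Put

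$$\phi(\eta,w)=U_\eta(w,0,0)=(w,\ \eta w,\ \eta^2w),$$

where $\eta_i$ multiplies both coordinates of $w$ that belong to the $i$-th pair. By (2),

$$T_{\vartheta,r}z^*=\phi(\eta^*,w^*)+(0,0,r^{-2}w'),\qquad\eta^*:=(\theta^*-\vartheta)/r. \tag{3}$$

Let $\Omega$ be the affine space of all $g$ that occur in $\mathcal A$. The fibers $\{z:(z,g)\in\mathcal A\}$, $g\in\Omega$, are translates of one linear space $\mathcal L$. By (1), its elements are admissible. Let $P$ be the orthogonal projector onto $(T_{\vartheta,r}\mathcal L)^\perp$. There is an affine map $h$ such that, for $g\in\Omega$, the image of the fiber over $g$ is $\{z:Pz=h(g)\}$. We define

$$F_g(\eta,w)=P\phi(\eta,w)-h(g).$$

Thus $\|F_g(\eta,w)\|$ is the distance from $\phi(\eta,w)$ to this image. Given the chart, Gaussian elimination computes $P$, $h$ and $\Omega$ from the equations of $\mathcal A$.

### 3.2 The first error bound

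The following bound involves no condition number of $G$.

**Lemma 3.1** *Let $\|\eta^*\|_\infty\le1$, $\|\eta\|_\infty\le1$, $w\in[\frac14,4]^{2n}$ and $g\in G\cap\Omega$. If $\|F_g(\eta,w)\|\le\rho$, where $r^{-2}\le\rho\le1$, then*

$$\|\eta-\eta^*\|\le K_1\sqrt\rho .$$

**Proof:** Put $z'=\phi(\eta,w)-\phi(\eta^*,w^*)$. By (1) and (3), there is an $f$ with $\|f\|\le4\sqrt n\,\rho$ such that $z'+f$ is admissible. Also $\|z'\|\le20\sqrt n$.

Let $(a,b)$ and $(a^*,b^*)$ be the coordinates of $w$ and $w^*$ in the $i$-th pair. Direct calculation gives

$$\pi_i(z')=-(ab^*+a^*b)(\eta_i-\eta_i^*)^2\le-\tfrac18(\eta_i-\eta_i^*)^2 .$$

Now apply Lemma 2.3. □

### 3.3 The second error bound

The equations of $\mathcal A$ may fail to determine some magnitudes at the scale $r$. We now identify these.

Put $\mathcal L_r=T_{\theta^*,r}\mathcal L$. The space $W=\{z_0:z\in\mathcal L_r\}$ does not depend on $r$. On $W$ consider the positive semidefinite quadratic form

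$$q_r(u)=\min\{\|z_1\|^2+\|z_2\|^2:\ (u,z_1,z_2)\in\mathcal L_r\}.$$

Let $\tau_1(r)\le\tau_2(r)\le\cdots$ be the square roots of its eigenvalues. Let $E_r$ be the span of the eigenvectors with $\tau_j(r)\le1$. Let $\varepsilon(r)$ be the largest of these $\tau_j(r)$, with $\varepsilon(r)=0$ if there is none. Then

$$\operatorname{dist}((u,0,0),\mathcal L_r)\le\varepsilon(r)\|u\|\qquad(u\in E_r). \tag{4}$$

**Lemma 3.2** *If $1\le r'\le r$, then $\dim E_{r'}\le\dim E_r$. If the dimensions are equal, then $\varepsilon(r')\ge(r/r')\,\varepsilon(r)$.*

**Proof:** Passing from $\mathcal L_r$ to $\mathcal L_{r'}$ multiplies $z_1$ by $r/r'$ and $z_2$ by $(r/r')^2$. Hence $q_{r'}\ge(r/r')^2q_r$. The min-max principle gives $\tau_j(r')\ge(r/r')\tau_j(r)$ for all $j$. □

**Lemma 3.3** *There is a $K_2$ such that, if $\varepsilon(r)\le1/K_2$, some set $J\subseteq\{1,\dots,2n\}$ has the following properties.*

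*(a) For every $a\in\mathbb R^J$ there is exactly one $u\in E_r$ with $u_J=a$, and $\|u\|\le2n\|a\|$.*

*(b) For all $\xi\in\mathbb R^n$ and all $u\in\mathbb R^{2n}$ with $u_J=0$,*

$$\operatorname{dist}((u,\xi w^*,0),\mathcal L_r)\ge\|(\xi,u)\|/K_2 .$$

**Proof:** Let the columns of $V$ form a basis of $E_r$. Let $J$ index a square submatrix $V_J$ with $\dim E_r$ rows and largest absolute determinant. By Cramer's rule the entries of $VV_J^{-1}$ lie in $[-1,1]$. This proves (a).

For (b), write $u=u'+u''$ with $u'\in E_r$ and $u''\perp E_r$. Since $u'_J=-u''_J$, part (a) gives $\|u'\|\le2n\|u''\|$.

Take any $z\in\mathcal L_r$, and let $b$ be the component of $z_0$ orthogonal to $E_r$. Then $q_r(z_0)\ge\|b\|^2$, and so

$$\|z-(u'',0,0)\|^2\ge\|u''-b\|^2+\|b\|^2\ge\tfrac12\|u''\|^2 .$$

Put $z'=(u'',\xi w^*,0)$ and $\Delta=\operatorname{dist}(z',\mathcal L_r)$. Since $\|\xi w^*\|\le3\|\xi\|$, the last inequality gives

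$$\|u''\|\le\sqrt2\,(\Delta+3\|\xi\|),\qquad\|z'\|\le2\Delta+8\|\xi\| .$$

Moreover $\pi_i(z')\le-\frac12\xi_i^2$. Lemma 2.3, together with $\Delta\le\|z'\|$, yields

$$\tfrac12\|\xi\|^2\le3(2+4\kappa)\,\Delta\,(2\Delta+8\|\xi\|).$$

Consequently $\|(\xi,u'')\|\le K\Delta$ with $K=O(1+\kappa)$.

If $\varepsilon(r)\le1/(4nK)$, then (4) shows that $(u',0,0)$ is within distance $\Delta/2$ of $\mathcal L_r$. The distance in (b) is therefore at least $\Delta/2$, while $\|(\xi,u)\|\le(2n+1)K\Delta$. Any integer $K_2\ge(4n+2)K$ will do. □

## 4 Circuits for approximate centers

Let $\mathcal A$ be given by at most $\sigma$ linear equations, where $\sigma\ge n$. Let $G$ be given by a quantifier-free formula that satisfies the bounds of Lemma 2.1 with the same $\sigma$.

We fix a small power of two $\delta$. The proofs impose finitely many upper bounds on $\delta$, each the reciprocal of a polynomial in $n(1+\kappa)$. So we may take $\log(1/\delta)=O(\log(2n(1+\kappa)))$. We guess, once and for all, a rational vector $\hat w$ with $\|\hat w-w^*\|\le\delta$.

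### 4.1 Squaring the error

**Lemma 4.1** *Suppose that $\vartheta$, $r$ and $e$ have been computed, and that*

$$\|\theta^*-\vartheta\|\le er,\qquad0<e\le\delta,\qquad\varepsilon(r)+r^{-2}\le e^4 .$$

*Then $\sigma^{O(1)}(\log\log(3+r)+\log(1/\delta))$ further operations compute a vector $\vartheta'$ with*

$$\|\theta^*-\vartheta'\|\le K_5e^2r .$$

**Proof:** We work in the chart $(\vartheta,r)$. There $\|\eta^*\|\le e$ and $T_{\vartheta,r}\mathcal L=U_{\eta^*}\mathcal L_r$. Since $\varepsilon(r)\le\delta^4$, Lemma 3.3 supplies a set $J$. We freeze the corresponding magnitudes: from now on $\zeta=(\eta,w)$ ranges over the affine space $w_J=\hat w_J$.

*Step 1: the frozen system nearly has a solution.* Take $u\in E_r$ with $u_J=(\hat w-w^*)_J$, so that $\|u\|\le2n\delta$. Put $\tilde\zeta=(\eta^*,w^*+u)$. By (3),

$$\phi(\tilde\zeta)-T_{\vartheta,r}z^*=U_{\eta^*}(u,0,0)-(0,0,r^{-2}w').$$

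Hence (4) gives

$$\|F_{g^*}(\tilde\zeta)\|\le3\varepsilon(r)+3\sqrt n\,r^{-2}\le3\sqrt n\,e^4. \tag{5}$$

*Step 2: three Gauss–Newton steps for the correct $g$.* Let $H(\zeta)$ be the Jacobian of $F_g$ on our affine space. It does not depend on $g$. Let $\mathcal B$ be the ball of radius $4n\delta$ about $\tilde\zeta$ in this space.

For $\zeta\in\mathcal B$ we have

$$U_{-\eta^*}D\phi(\eta,w)=D\phi(\eta-\eta^*,w),\qquad\|D\phi(\eta-\eta^*,w)-D\phi(0,w^*)\|=O(n\delta).$$

Also $D\phi(0,w^*)(\xi,u)=(u,\xi w^*,0)$. By Lemma 3.3(b) and $\|U_{-\eta^*}\|\le3$, the smallest singular value of $H(\zeta)$ is at least $1/(6K_2)$.

Consider the iteration

$$\zeta^+=\zeta-(H^TH)^{-1}H^TF_g(\zeta),\qquad H=H(\zeta), \tag{6}$$

started at $\zeta^0=(0,\hat w)$, which lies in $\mathcal B$. The first-order Taylor remainder of $\phi$ for an increment $(\xi,u)$ is

$$(0,\ \xi u,\ 2\eta\xi u+\xi^2(w+u)).$$

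On $\mathcal B$ its norm is $O(\|\xi\|\,\|(\xi,u)\|)$. For $g=g^*$ and $\zeta\in\mathcal B$, this and (5) give

$$\|\zeta^+-\tilde\zeta\|\le K_3\left(\|\eta-\eta^*\|\,\|\zeta-\tilde\zeta\|+e^4\right).$$

Therefore the first three iterates stay in $\mathcal B$ and satisfy

$$\|\zeta^1-\tilde\zeta\|\le K_3(4n\delta e+e^4)\le e,\qquad\|\zeta^2-\tilde\zeta\|\le2K_3e^2,\qquad\|\zeta^3-\tilde\zeta\|\le5K_3^3e^4 .$$

With (5) we obtain, for $g=g^*$ and $\zeta=\zeta^3$,

$$\|\eta\|_\infty\le1,\qquad w\in[\tfrac14,4]^{2n},\qquad\|F_g(\zeta)\|\le K_4e^4. \tag{7}$$

*Step 3: the model.* We do not know $g^*$, so we carry out the three steps with $g$ as an indeterminate.

Suppose that $\zeta=N/Q$, where $Q$ and the entries of $N$ are polynomials in $g$. Then $H=\tilde H/Q^2$ and $F_g(\zeta)=\tilde F/Q^3$ with polynomial $\tilde H$ and $\tilde F$. Step (6) becomes $\zeta^+=N^+/Q^+$, where

$$Q^+=Q\det(\tilde H^T\tilde H),\qquad N^+=N\det(\tilde H^T\tilde H)-\operatorname{adj}(\tilde H^T\tilde H)\,\tilde H^T\tilde F .$$

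Starting from $N=\zeta^0$ and $Q=1$, three steps give a rational map $\zeta(g)=N(g)/Q(g)$ of degree $O(n^3)$ in $2k$ variables. Its coefficients are obtained by evaluation and interpolation in $\sigma^{O(1)}$ operations. By Step 2, $Q(g^*)\ne0$ and $\zeta(g^*)=\zeta^3$.

*Step 4: solving the model with the exact set $G$.* Define

$$\Sigma=\{g\in G\cap\Omega:\ Q(g)\ne0\text{ and }\zeta(g)\text{ satisfies (7)}\}.$$

This set contains $g^*$. For *every* $g\in\Sigma$, Lemma 3.1 with $\rho=K_4e^4$ shows that the first part $\eta(g)$ of $\zeta(g)$ satisfies

$$\|\eta(g)-\eta^*\|\le K_1\sqrt{K_4}\,e^2 .$$

For each $i$, the set $\{\eta_i(g):g\in\Sigma\}$ is a nonempty subset of $[-1,1]$. After denominators are cleared, it is defined by a formula in $2k+1$ variables whose number of polynomials, degrees and length are $\sigma^{O(1)}$. Lemma 2.1(b) computes a number $\hat\eta_i$ within $e^2$ of this set. Since $e^{-2}\le r$, this has the stated cost.

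Different indices $i$ may use different points of $\Sigma$. In any case $|\hat\eta_i-\eta_i^*|\le(K_1\sqrt{K_4}+1)e^2$ for all $i$. Take $\vartheta'=\vartheta+r\hat\eta$. □

### 4.2 Complexity of finding an approximate center

**Theorem 4.1** *Fix $k$, assume (A1) and (A2), and let $\sigma$ be as above. Let $(z^*,g^*)$ be a $\mu$-center such that the entries of all $X_i^*$ and $(X_i^*)^{-1}$ have absolute value at most $2^{2^t}$. Then, for $0<\gamma<1$, there is a circuit of size polynomial in*

$$\sigma,\quad t,\quad\log(2+\kappa),\quad\log(1/\gamma)$$

*that computes, from $\mu$ and the coefficients of $\mathcal A$ and $G$, matrices $\hat X_i$ with*

$$(1-\gamma)X_i^*\preceq\hat X_i\preceq(1+\gamma)X_i^*\qquad(i=1,\dots,n).$$

**Proof:** We proceed in phases. At the start of a phase we have a power of two $r>1$ and a vector $\vartheta$ with $\|\theta^*-\vartheta\|\le\delta r$. Initially $\vartheta=0$ and $r=r_0$, where $\log\log r_0=O(\ell)$ with $\ell=t+\log(n/\delta)$.

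Put $\varepsilon=\varepsilon(r)$ and $\rho=\varepsilon+r^{-2}$. Define $e_0=\delta$ and $e_{j+1}=K_5e_j^2$. We apply Lemma 4.1 with $e=e_0,e_1,\dots$ as long as $e_j^4\ge\rho$, keeping $r$ fixed. Since $K_5\delta\le\frac12$, we have $e_j\le2^{-2^j}$. Since $\rho\ge r^{-2}$, there are $O(\ell)$ applications. Afterwards the error is at most $\omega r$, where

$$\omega=\min\{\delta,\rho^{1/4}\}.$$

Let $r'$ be the largest power of two not exceeding $\delta^4\omega r$. By guessing $O(n\log(n/\delta))$ bits we reduce the error to $\delta r'$. If $r'\le1$ we stop. Otherwise the next phase starts with $r'$.

Table 1 lists the effect of a phase that is not the last one.

| Case | Estimate | Effect |
|---|---|---|
| $\varepsilon\le r^{-2}$ | $\omega\le2^{1/4}r^{-1/2}$ | $r'\le\sqrt r$ |
| $\varepsilon>r^{-2}$, $\rho\ge\delta^4$ | $\varepsilon r/r'\ge1/(2\delta)>1$ | $\dim E_{r'}<\dim E_r$ |
| $\varepsilon>r^{-2}$, $\rho<\delta^4$ | $r/r'\ge\varepsilon^{-1/4}$ | $\dim E_{r'}<\dim E_r$, or $\varepsilon(r')\ge\varepsilon^{3/4}$ |

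*Table 1: The three kinds of phases. The last two effects follow from Lemma 3.2.*

There are $O(\ell)$ phases of the first kind. The dimension of $E_r$ never increases, and it drops at most $2n$ times. While it stays constant, $\varepsilon(r)$ does not decrease. In a phase of the third kind we have $1\le\log(1/\varepsilon)\le2\log r_0$, and this logarithm is multiplied by at most $3/4$ unless the dimension drops. Hence there are $O(n\ell)$ phases in all, and each has polynomial cost.

At the end $\|\theta^*-\vartheta\|\le\delta$. By guessing further digits we obtain $\vartheta_i,\hat d_i,\hat d_i'$ within $c\gamma$ of $\theta_i^*,d_i,d_i'$, for a small absolute constant $c$. Put $\hat X_i=U_{\vartheta_i}(\hat d_i,0,\hat d_i')$. The congruence $U_{-\theta_i^*}$ maps $X_i^*$ to $\operatorname{diag}(d_i,d_i')$, and it maps $\hat X_i$ to a matrix within $O(c\gamma)$ of this. The required inequalities follow. They are preserved when we undo the diagonal scaling. □

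## 5 Rounding to certificates and solutions

We return to $(P)$, and write $y=(x_1,\dots,x_k)$. We may assume that $n\ge1$. We may also assume that $C$ is nonempty, since this is decided by Lemma 2.1(a). A number is called *doubly exponential* if it equals $2^{\pm2^p}$, where $p$ is a fixed polynomial in the size of the instance under consideration. Such numbers have short circuits.

### 5.1 Rounding procedure

By Lemma 2.2 there is a doubly exponential $\Gamma$ with two properties. The set $C$ has a point with $\|y\|_\infty<\Gamma$. Further, if $(P)$ is feasible, it has a solution with $\|x\|_\infty<\Gamma$.

For $\xi=(x,\alpha)\in\mathbb R^{m+1}$ consider the $\bar n=n+m$ blocks

$$A_i(x)+\alpha I\quad(i\le n),\qquad\operatorname{diag}(\Gamma-x_j,\ \Gamma+x_j)\quad(j\le m).$$

Write them as $X_i(\xi)=B_i+\mathcal B_i\xi$ with $\mathcal B_i$ linear, and put

$$\alpha^*=\min\{\alpha:\ X_i(\xi)\succeq0\ (i\le\bar n),\ y\in C\}. \tag{8}$$

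The minimum exists by compactness, and $(P)$ is feasible if and only if $\alpha^*\le0$. By Lemma 2.2 there is a doubly exponential $\lambda>0$ such that $\alpha^*>0$ implies $\alpha^*\ge\lambda$.

For $\mu>0$ define $c$ by $c^T\xi=\alpha/\mu$. Suppose that matrices $S_i\succeq0$ and a vector $v\in\mathbb R^k$ satisfy

$$\sum_i\mathcal B_i^*S_i+(v,0)=c. \tag{9}$$

Then every feasible point of (8) satisfies

$$\frac\alpha\mu=\sum_i\langle S_i,X_i(\xi)-B_i\rangle+v^Ty\ \ge\ v^Ty-\sum_i\langle S_i,B_i\rangle. \tag{10}$$

The function $c^T\xi-\sum_i\ln\det X_i(\xi)$ is strictly convex where all blocks are positive definite, and its sublevel sets there are compact. So it has a unique minimizer $\xi(\mu)=(x(\mu),\alpha(\mu))$ subject to $y\in C$. Put $X_i^*=X_i(\xi(\mu))$ and $S_i^*=(X_i^*)^{-1}$. The optimality condition says that (9) holds with a vector $v^*$ such that $(y(\mu),v^*)$ belongs to

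$$G=\{(y,v):\ y\in C,\ v^T(y'-y)\ge0\text{ for all }y'\in C\}.$$

The equation in (10) then gives

$$v^{*T}y-\sum_i\langle S_i^*,B_i\rangle\ge\frac{\alpha(\mu)}\mu-2\bar n\quad(y\in C). \tag{11}$$

Combining this with the inequality in (10), we get

$$\alpha^*\le\alpha(\mu)\le\alpha^*+2\bar n\mu. \tag{12}$$

Given matrices $\hat X_i\succ0$, consider the convex quadratic inequalities

$$\sum_i\operatorname{tr}\big[(\hat X_i^{-1}X_i(\xi)-I)^2\big]\le1, \tag{13}$$

$$\sum_i\operatorname{tr}\big[(\hat X_iS_i-I)^2\big]\le1. \tag{14}$$

They imply $X_i(\xi)\succeq0$ and $S_i\succeq0$, respectively. Indeed, the eigenvalues of the products are real and lie within distance $1$ of $1$.

**Lemma 5.1** *Let $\mu=2^{-2^s}$. There is a circuit of size polynomial in $L$ and $s$ that computes matrices $\hat X_i\succ0$ such that $\xi(\mu)$ satisfies (13) and $S^*$ satisfies (14).*

**Proof:** Let $\mathcal A$ consist of all $((X_i(\xi),S_i)_i,y,v)$, where $\xi$ is arbitrary, $y$ is its first part, and $(S,v)$ solves the linear equation (9). A difference of two such points satisfies $\sum_i\pi_i+y^Tv=0$. Hence (A1) holds with $\kappa=0$.

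Adding the defining inequalities of two points of $G$ gives (A2). Lemma 2.1(a) gives a quantifier-free description of $G$ of polynomial size.

The point constructed above is a $1$-center. Each entry of $X_i^*$ and $S_i^*$ is the unique solution of a formula that expresses the optimality conditions. So Lemma 2.2 provides a value of $t$ that is polynomial in $L$ and $s$. Apply Theorem 4.1 with $\gamma=1/(3\bar n)$. The left-hand sides of (13) and (14) are then at most $8\bar n\gamma^2\le1$. □

**Theorem 5.1** *For every fixed $k$, the feasibility problem for $(P)$ lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.*

**Proof:** Fix a doubly exponential $\mu\le\lambda/(4\bar n)$. The certificate is a circuit for matrices $\hat X_i$. The verifier checks that no division by zero occurs and that $\hat X_i\succ0$. It then performs two tests.

* **(Yes)** Is there a $\xi$ that satisfies (13), $y\in C$ and $\alpha<\lambda$?
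* **(No)** Are there $S$ and $v$ that satisfy (9), (14) and $v^Ty>\sum_i\langle S_i,B_i\rangle$ for all $y\in C$?

If the first test succeeds, then $\alpha^*<\lambda$, so $(P)$ is feasible. If the second succeeds, then $\alpha^*>0$ by (10), so $(P)$ is infeasible.

Now take the circuit of Lemma 5.1. If $(P)$ is feasible, then (12) gives $\alpha(\mu)\le\lambda/2$, and the first test succeeds. If $(P)$ is infeasible, then $\alpha(\mu)/\mu\ge4\bar n$, and the second test succeeds by (11).

It remains to carry out the tests. Apart from (13), the first involves only $(y,\alpha)\in\mathbb R^{k+1}$. Apart from (9) and (14), the second involves only $(v,\sum_i\langle S_i,B_i\rangle)\in\mathbb R^{k+1}$. In each case we minimize the strictly convex quadratic function over the remaining degrees of freedom, by Gaussian elimination. This describes the possible vectors in $\mathbb R^{k+1}$ by linear equations and one quadratic inequality.

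Each test thus becomes a sentence in at most $2k+1$ variables. Lemma 2.1(a) decides it with polynomially many arithmetic operations and comparisons, which the oracle simulates. □

**Corollary 5.1** *For fixed $k$, the feasibility problem for $(P)$ is in NP if and only if PosSLP is in NP. In that case it is also in coNP.*

**Proof:** PosSLP reduces to its complement, because an integer $a$ is positive if and only if $1-a$ is not. So if PosSLP is in NP, all oracle answers in Theorem 5.1 have certificates.

For the converse we use the construction of [17]. It reduces PosSLP to deciding $v_1\ge v_2$, where $v_1$ and $v_2$ are the minima of two strictly feasible programs with blocks of order at most two. By strong duality, this holds if and only if some dual feasible value of the first program is at least some primal feasible value of the second. That is an instance of $(P)$. (Ordinary duality is used in a similar way in [3].) □

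By [11, Section 5.1], Theorem 5.1 also places the problem in the second level of the counting hierarchy.

### 5.2 Complexity of describing a solution

We shall use the fact that the inequality $\rho\ge2^{-2^p}$ can be expressed by $O(p)$ blocks of order two:

$$\rho_0\ge\tfrac12,\qquad\rho_{j+1}\ge\rho_j^2\quad(0\le j<p),\qquad\rho\ge\rho_p. \tag{15}$$

**Theorem 5.2** *Let $k$ be fixed and let $(P)$ be feasible.*

*(a) For every $t\ge1$, a circuit of size polynomial in $L$ and $t$ computes a point within distance $2^{-2^t}$ of a solution.*

*(b) If the solution set has an interior point, then a circuit of size polynomial in $L$ computes an exact rational solution.*

**Proof:** (a) By compactness there is a $\lambda_t>0$ with the following property: if $(x,\alpha)$ is feasible for (8) and $\alpha\le\lambda_t$, then $x$ is within $2^{-2^t-1}$ of a solution of $(P)$. By Lemma 2.2 we may take $\lambda_t=2^{-2^p}$, with $p$ polynomial in $L$ and $t$.

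Apply Lemma 5.1 with $\mu\le\lambda_t/(2\bar n)$. By (12), the conditions (13), $y\in C$ and $\alpha\le\lambda_t$ then have a common solution. As before, minimize the left-hand side of (13) over $x_{k+1},\dots,x_m$. The minimizer is an affine function of $(y,\alpha)$, and a nonempty set of pairs $(y,\alpha)$ remains.

The coefficients of this affine function and the radius of this set have doubly exponential bounds. Hence one application of Lemma 2.1(b), with doubly exponential accuracy, gives the required point.

(b) Let $e_1,\dots,e_m$ be the unit vectors. By Lemma 2.2 there is a polynomially bounded $p$ such that the following system in $(x,\rho)$ is feasible: $\rho\ge2^{-2^p}$, and all points $x\pm\rho e_j$ solve $(P)$. By (15), this is an instance of $(P)$ with $k+1$ in place of $k$.

Use (a) to approximate one of its solutions $x$ within $2^{-2^p}/m$. The result lies in the convex hull of the points $x\pm\rho e_j$, so it solves $(P)$. □

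**Theorem 5.3** *Fix $k$. Consider a feasible linear matrix inequality with rational data whose blocks of order greater than two together involve at most $k$ variables.*

*(a) The maximal rank of each block on the solution set has a polynomial-size certificate that can be checked in polynomial time with a PosSLP oracle.*

*(b) For every $t\ge1$, a circuit of size polynomial in $L$ and $t$ computes a point within distance $2^{-2^t}$ of a solution at which every block has its maximal rank.*

**Proof:** For a block $M\succeq0$ of order two, put $\psi_1(M)=\operatorname{tr}M$ and $\psi_2(M)=\lambda_{\min}(M)$. For a larger block, let $\psi_j(M)$ be the $j$-th root of the $j$-th elementary symmetric function of its eigenvalues. In all cases $\psi_j$ is nonnegative and concave (see [10]), and $\psi_j(M)>0$ if and only if $\operatorname{rank}M\ge j$.

By Lemma 2.2 there is a polynomially bounded $p$ with the following property. The maximal rank of $M$ is at least $j$ if and only if the system stays feasible after we add

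$$\psi_j(M(x))\ge\rho\ge2^{-2^p}.$$

For a block of order two, the first inequality is another block of order two. For a larger block, it is a closed convex condition on $(y,\rho)$ with a description of polynomial size. By (15) we therefore have an instance of $(P)$ with $k+1$ in place of $k$. Theorem 5.1 proves (a).

For each block of positive maximal rank, choose a solution that satisfies the added condition for that rank. By concavity, the average of these solutions satisfies all the conditions simultaneously, with a slightly larger $p$. Applying Theorem 5.2(a) to this system proves (b). □

For example, take a primal-dual pair of semidefinite programs whose blocks of order greater than two have bounded total order, and suppose that it has a complementary solution. Primal feasibility, dual feasibility and zero gap form a system of the kind in Theorem 5.3. The theorem then certifies the dimensions in the optimal partition and approximates a maximally complementary solution.

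## 6 Replacing a block of order three by blocks of order two

One might hope to reduce $(P)$ to the case $k=0$, by approximating $C$ to doubly exponential accuracy. We show that this takes exponentially many blocks. The proof is a quantitative variant of the coloring argument of Fawzi [4], and it starts from the factorization of [5].

**Theorem 6.1** *Let $Q$ be an affine image of an affine section of a product of $q$ cones of positive semidefinite $2\times2$ matrices. Suppose that, among the symmetric $3\times3$ matrices,*

$$\{X\succeq0:\operatorname{tr}X\le1\}\subseteq Q\subseteq\{X:X\succeq-\epsilon I\}.$$

*Then $q=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ as $\epsilon\to0$.*

**Proof:** Put $N=\lfloor\epsilon^{-1/10}\rfloor$. We may assume that $N$ is large and that $q\le N$. Consider the integer *points* $p=(1,a,c)$ and *lines* $l=(b',b,-1)$ with

$$1\le a,b\le N,\qquad1\le b'\le N^2,\qquad1\le c\le2N^2 .$$

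There are $2N^3$ points, $N^3$ lines and $N^4$ incidences $l^Tp=0$. Also $\|p\|^2\le6N^4$ and $\|l\|^2\le3N^4$. Let $Y(p)=(Y_i(p))_{i\le q}$ be a preimage of $pp^T/(6N^4)$ in the section.

The affine function $6N^4(l^TXl+3N^4\epsilon)$ is nonnegative on $Q$. Apply conic duality in the smallest face that contains the section. This gives matrices $Z_i(l)\succeq0$ and a number $\beta_l\ge0$ such that

$$\beta_l+\sum_i\langle Y_i(p),Z_i(l)\rangle=(l^Tp)^2+\beta,\qquad\beta:=18N^8\epsilon\le18N^{-2}.$$

Every line has an incident point, so $\beta_l\le\beta$. Hence the sum is at most $\beta$ for incident pairs, and at least $1$ for all other pairs. It never exceeds $5N^4$.

By a congruence we may assume that $\sum_pY_i(p)$ is an orthogonal projector. We compress $Z_i(l)$ to its range. Then $\operatorname{tr}Y_i(p)\le2$ and $\operatorname{tr}Z_i(l)\le10N^7$.

Call a matrix *negligible* if its trace is below $N^{-10}$. Color each point and each line by recording, for every $i$, either that its $i$-th matrix is negligible or the integer part of the logarithm of its trace. On each side there are at most $\chi=(20\log N)^q$ colors.

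Suppose that $N>3\chi$. For each point color and each line color, form the bipartite incidence graph. These graphs have $N^4$ edges in total, and at most $3N^3\chi<N^4$ vertices in total. So one of them contains a cycle, and hence a path $p,l,p',l'$ with $p\ne p'$ and $l\ne l'$. Two points determine a line, so $p$ is not incident with $l'$.

A positive semidefinite matrix of trace one has the form $\frac12\left(\begin{smallmatrix}1+u_1&u_2\\u_2&1-u_1\end{smallmatrix}\right)$ with $\|u\|\le1$. For two such matrices $Y,Z$, with vectors $u,v$,

$$4\langle Y,Z\rangle=\|u+v\|^2+(1-\|u\|^2)+(1-\|v\|^2).$$

Since $u+v'=(u+v)-(u'+v)+(u'+v')$, any four such matrices satisfy

$$\langle Y,Z'\rangle\le3\left(\langle Y,Z\rangle+\langle Y',Z\rangle+\langle Y',Z'\rangle\right).$$

If neither $Y_i(p)$ nor $Z_i(l')$ is negligible, equality of the colors gives this inequality for $Y_i(p),Y_i(p'),Z_i(l),Z_i(l')$, with $12$ in place of $3$. Otherwise $\langle Y_i(p),Z_i(l')\rangle\le10N^{-3}$. Summing over $i$, we obtain

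$$1\le36\beta+10qN^{-3}\le658N^{-2},$$

a contradiction. Thus $(20\log N)^q\ge N/3$, which proves the theorem. □

## 7 Concluding remarks

We have shown that exact feasibility and infeasibility have short certificates, checkable with a PosSLP oracle, whenever the constraints other than second-order cones involve a bounded number of variables. As in [7], a point close to the central path contains enough information for an exact answer. Here the point is described by a circuit, and the rounding consists of Gaussian elimination followed by a decision in fixed dimension.

The decisive step is Lemma 4.1. The model has to be accurate only at the unknown point $g^*$, because Lemma 3.1 makes every other solution of the model equally useful. For this reason we never have to follow the geometry of $C$.

The result does not settle the question of Tarasov and Vyalyi in general. It leaves open even the case of an unbounded number of $3\times3$ blocks in unrelated variables. For two complementary pairs $(pp^T,ll^T)$ and $(p'p'^T,l'l'^T)$ of order three, the product of the differences is $-(l^Tp')^2-(l'^Tp)^2$. This can vanish when the directions differ, so Lemma 3.1 has no direct analogue for such blocks.
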